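# Beating the Monte Carlo Rate Uniformly in the Dimension: Robust Control Variates for Sparse, Uniformly Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Martingale control variates make SDE-based solvers for Kolmogorov PDEs robust, in the sense that their variance vanishes at the solution. This need not lower the order of the total cost in high dimensions, since an accurate control variate is expensive to find and to evaluate. We prove that the order can be lowered for sparse equations, where each coefficient and the terminal condition involve only one neighborhood of a bounded-degree graph. We assume uniform ellipticity and bounded data with finitely many bounded derivatives. For every time horizon and coupling strength, and with state-dependent noise, we construct an unbiased estimator of the solution at a given point with variance $\varepsilon^2$ and expected cost $C\varepsilon^{-2+c}$. Neither $C$ nor $c>0$ depends on the dimension, although our $c$ is small. The control variate comes from a deterministic polynomial-time algorithm, which also approximates the solution uniformly on a cube. Without sparsity of the terminal condition, no algorithm based on point evaluations achieves such a gain, even for the heat equation.

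## 1. Introduction

This paper asks whether variance reduction can improve the *rate* at which high-dimensional linear Kolmogorov PDEs are solved.

Through the Feynman-Kac formula, the value of a solution at one point is an expectation over paths of a stochastic differential equation (SDE). Multilevel Monte Carlo computes it to accuracy $\varepsilon$ at cost $\varepsilon^{-2}$, up to logarithms and polynomial factors in the dimension $d$ (Giles, 2008). Richter and Berner (2022) studied how to remove the underlying noise in deep learning solvers. They subtract a stochastic integral built from an approximate solution, and they show that the resulting loss and its gradient have zero variance at the exact solution.

Their analysis leaves open whether this pays off in the order of the cost. One has to find the approximate solution, evaluate it along every path, and discretize the integral. Each of these steps can consume the whole gain. We show that a polynomial gain survives all three for systems with local interactions.

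Our results concern sparse, uniformly elliptic operators with bounded, sufficiently smooth data and a local terminal condition (Assumption 1). They are as follows.

- We give an unbiased estimator of a point value of the solution with variance $\varepsilon^2$ and total expected cost $C\varepsilon^{-2+c}$, where $c>0$ and $C$ are independent of $d$ (Theorem 2.1). We need no weak coupling, short horizon, analyticity, gradient structure or decay of the noise across coordinates.
- We construct a network with BSDE loss at most $\eta^2$ and uniform error at most $\eta$ on $[-1,1]^d\times[0,T]$. The construction is deterministic and costs $C\eta^{-p}$, independently of $d$. Given a path, the residual of the network can be sampled at logarithmic cost (Theorem 2.4).
- We show that no bound $Cd^{q}\varepsilon^{-2+c}$ is possible for general terminal conditions, even if all their partial derivatives are bounded by one (Proposition 3.1).

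The exponent $c$ delivered by the proof is very small and decays exponentially in the horizon. We claim an improvement in complexity, not a competitive implementation.

### 1.1. Related Work

Martingale control variates for diffusions go back to Newton (1994), see also Milstein and Tretyakov (2009). Gobet and Maire (2005) obtain geometric convergence, up to an approximation error, by iterating them. Belomestny and Nagapetyan (2014) and Belomestny et al. (2018) reach costs below $\varepsilon^{-2}$ in fixed dimension. The latter analysis uses regression on a tensor grid, whose size is exponential in $d$. Dimension-robust network approximations, as in Jentzen et al. (2021), emulate Monte Carlo averages and do not improve on their rate.

For SDEs with constant diffusion matrix, Ouyang et al. (2026) prove nearly first-order convergence of lattice rules. Their bounds are dimension-independent under a summability condition on the columns of that matrix. Our rate is much weaker, but it allows state-dependent noise of the same strength in every coordinate. Feischl et al. (2025) show, under a complexity-theoretic hypothesis, that the Monte Carlo rate cannot be beaten for integrating general networks.

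The results closest in spirit concern spins with finitely many states. Wild and Alhambra (2023) compute local observables of quantum dynamics on bounded-degree graphs at cost polynomial in $1/\varepsilon$, for any fixed time. Their cluster expansion relies on bounded local generators. Anand et al. (2025) and Chen et al. (2026) beat the quadratic sampling cost for marginals of Gibbs measures, in regimes that admit fast perfect local samplers. In our setting the local generators are second-order differential operators, and we use no perfect sampler.

We borrow several tools:

- correcting a deterministic approximation by sampling (Bakhvalov, 1959);
- weights that decrease in time (Ovsyannikov, 1965);
- weighted $\ell^1$ Fourier norms and sparse spectral expansions (cf. Chen et al., 2023; Gross and Iwen, 2023);
- decay of influence on sparse graphs (cf. Lacker et al., 2023);
- removal of bias by randomization (Rhee and Glynn, 2015).

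The new ingredient is an approximate solution whose *residual* is small in an $\ell^1$ sense, for arbitrary horizons and arbitrary contrast in the diffusion coefficient.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and maximum norms, and $\langle k\rangle=1+|k|$. For a set of indices $A$, we put $x_A=(x_j)_{j\in A}$. Expectation and variance are $\mathbb E$ and $\mathbb V$.

Costs refer to the real-number model. Arithmetic operations, comparisons, elementary functions, memory accesses, and uniform or normal random numbers cost one unit each. So do looking up the neighbors of a coordinate and evaluating one scalar entry of the data. Constants depend only on the parameters $(D,B,\lambda,T)$ below and may be used by the algorithms. The constant $C$ may change from line to line.

## 2. SDE-Based Control Variates for Sparse Linear PDEs

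We study the terminal value problem
$$(\partial_t+L)V=0\ \text{ on }\mathbb R^d\times[0,T),\qquad V(\cdot,T)=g,$$
$$L=L_t=\tfrac12\sum_{i,j}a_{ij}(x,t)\partial_{x_i}\partial_{x_j}+\sum_i b_i(x,t)\partial_{x_i},$$
where $a=\sigma\sigma^\top$ and $\sigma$ may be rectangular. Its bounded solution is $V(x,t)=\mathbb E[g(X_T)\mid X_t=x]$, where
$$\mathrm dX_s=b(X_s,s)\,\mathrm ds+\sigma(X_s,s)\,\mathrm dW_s .$$

**Assumption 1.** Let $D\ge2$ be an integer and $B,\lambda>0$. There is an undirected graph on $\{1,\dots,d\}$ whose closed neighborhoods $N(i)\ni i$ have at most $D$ elements, and the following hold.

1. *(Sparsity)* The function $b_i$ and the $i$-th rows of $\sigma$ and $a$ depend only on $(x_{N(i)},t)$, and $a_{ij}\equiv0$ for $j\notin N(i)$. Each row of $\sigma$ vanishes outside at most $D$ known positions. The function $g$ depends only on $x_{N(1)}$.
2. *(Smoothness)* The functions $g$, $b_i$ and $\sigma_{ij}$ are of class $C^{6D}$ in $(x,t)$, and all their partial derivatives of orders $0,\dots,6D$ are bounded by $B$.
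3. *(Uniform ellipticity)* We have $a(x,t)\ge\lambda\,\mathrm{Id}$ for all $(x,t)$.

The graph is otherwise arbitrary. In particular, it may be an expander.

**Theorem 2.1 (Beating the Monte Carlo rate).** *Under Assumption 1 there are $c,C>0$, depending only on $(D,B,\lambda,T)$, with the following property. Given $(x,t)\in\mathbb R^d\times[0,T]$ and $\varepsilon\in(0,1)$, a randomized algorithm returns a number $\widehat V$ with*
$$\mathbb E[\widehat V]=V(x,t),\qquad \mathbb V[\widehat V]\le\varepsilon^2,$$
*at expected cost at most $C\varepsilon^{-2+c}$. This cost includes all preprocessing and all simulation.*

*Proof.* See Appendix A.5. ∎

### 2.1. Estimator Versions and Cost Issues

Following Richter and Berner (2022), start the SDE at $X_\tau=\xi$, with $(\xi,\tau)$ independent of $W$, and set
$$\Delta_u=g(X_T)-u(\xi,\tau),\qquad S_u=\int_\tau^T(\sigma^\top\nabla_xu)(X_s,s)\cdot\mathrm dW_s,$$
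$$\mathcal L_{\mathrm{BSDE}}(u)=\mathbb E\big[(\Delta_u-S_u)^2\big].$$
If $\nabla_xu$ is bounded, then $V(\xi,\tau)=u(\xi,\tau)+\mathbb E[\Delta_u-S_u\mid\xi,\tau]$. A loss of size $\eta^2$ therefore reduces the required number of paths to $\eta^2\varepsilon^{-2}$. Two effects work against this saving.

The first is time discretization. Take $b=0$, $\sigma=\mathrm{Id}$, $g(x)=\|x\|^2$, $(\xi,\tau)=(0,0)$ and $u=V$. With an Itô sum over $J$ equal steps, $\Delta_u-S_u$ turns into $\sum_j\|W_{t_{j+1}}-W_{t_j}\|^2-dT$. Its variance is $2dT^2/J$, the same as for an average of $J$ plain samples. This effect can be avoided by a standard identity, see for instance Park and Tu (2025).

**Lemma 2.2 (Residual form).** *Let $u$ be continuous, and of class $C^{2,1}$ with bounded derivatives on each of finitely many time intervals covering $[0,T]$. Then almost surely*
$$\Delta_u-S_u=\big(g-u(\cdot,T)\big)(X_T)+\int_\tau^T(\partial_t+L)u(X_s,s)\,\mathrm ds .$$

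*Proof.* Apply Itô's formula on each interval and add the results. ∎

The second effect is the price of evaluating $u$. A network with $n$ neurons leads to the cost $n\eta^2\varepsilon^{-2}$, so nothing is gained unless $n\ll\eta^{-2}$. Our networks are far larger than that, and we never evaluate them along a path. Instead, we write the residual as a sum of terms whose norms *add up* to at most $\eta$, and we evaluate one randomly chosen term.

To define the norm, let $\mathcal Y$ be the class of random vectors $Y$ in $\mathbb R^d$ such that, for all $\kappa>0$ and $A\subset\{1,\dots,d\}$,
$$\mathbb E\big[e^{\kappa|Y_A|_1}\big]\le Q(\kappa)^{|A|},\qquad Q(\kappa)=2\exp\big(\kappa(1+BT)+\kappa^2D^2B^2T/2\big).$$
For $\psi\in C^1(\mathbb R^d,\mathbb C)$ put
$$\|\psi\|_*=\sup_{Y\in\mathcal Y}\Big\|\,|\psi(Y)|+\|\nabla\psi(Y)\|\,\Big\|_{L^4}.$$

**Lemma 2.3 (Properties of the norm).** *If the SDE starts in $[-1,1]^d$, then $X_s\in\mathcal Y$ at all later times $s\le T$. The same holds for its continuously interpolated Euler-Maruyama approximations. For $Y,Y'\in\mathcal Y$,*
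$$\|\psi(Y)\|_{L^2}\le\|\psi\|_*,\qquad\|\psi(Y)-\psi(Y')\|_{L^2}\le\|\psi\|_*\,\|Y-Y'\|_{L^4}.$$

*Proof.* See Appendix A.2. ∎

**Theorem 2.4 (A control variate with a cheap residual).** *Under Assumption 1 there are $p,C>0$, independent of $d$, such that the following holds for every $\eta\in(0,\frac12]$. At cost $C\eta^{-p}$, a deterministic algorithm produces a function $u$ as in Lemma 2.2 and a sampler for a random pair $(\Psi,\vartheta)\in C^1(\mathbb R^d,\mathbb R)\times[0,T]$. If the pair is drawn independently of $(\xi,\tau,W)$, then:*

1. *$\mathbb E\big[\mathbb 1_{\{\vartheta\ge\tau\}}\Psi(X_\vartheta)\,\big|\,\xi,\tau,W\big]=\Delta_u-S_u$.*
2. *$\|\Psi\|_*\le\eta$ for every draw.*
3. *Drawing the pair and evaluating $\Psi$ at a point has expected cost at most $C\log(1/\eta)$.*

*In particular, $|u-V|\le\eta$ on $[-1,1]^d\times[0,T]$, and $\mathcal L_{\mathrm{BSDE}}(u)\le\eta^2$ whenever $\xi$ takes values in $[-1,1]^d$.*

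*Proof.* See Appendix A.4. ∎

The total cost is now roughly $\eta^{-p}+\eta^2\varepsilon^{-2}$. Balancing the two terms beats $\varepsilon^{-2}$, however large $p$ is.

### 2.2. Algorithmic Details and Network Approximations

We use a shallow network of windowed Fourier neurons. Fix a piecewise polynomial $\chi\in C^{6D+2}(\mathbb R,[0,1])$ with support in $[-1,1]$ and $\sum_{z\in\mathbb Z}\chi(\cdot-z)=1$. Let $\rho\in(0,1]$ be the length scale chosen in Appendix A.1, which depends only on $(D,B,\lambda)$.

An *index* is a triple $\alpha=(A,z,k)$, where $A$ is a connected set of vertices containing $1$ and $z,k\in\mathbb Z^A$. We extend $z$ and $k$ by zero outside $A$. With $y=x/\rho$, the corresponding neuron is
$$\varphi_\alpha(x)=\omega_\alpha(y)\,e^{\mathrm ik\cdot y},\qquad\omega_\alpha(y)=\prod_{j\in A}\chi(y_j-z_j).$$
Let $\partial A=\{j\in A:N(j)\not\subset A\}$. Define the *height* and the *weights* of $\alpha$ by
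$$h(\alpha)=e^{|A|+|z|_1}\prod_{j\in A}\langle k_j\rangle,\qquad 
w_\theta(\alpha)=e^{\theta|A|-|z|_1}\prod_{j\in A}\langle k_j\rangle^2\prod_{j\in\partial A}\langle k_j\rangle .$$
For a vector of coefficients $U$, put $\|U\|_\theta=\sum_\alpha|U_\alpha|w_\theta(\alpha)$.

**Lemma 2.5 (Size and number of neurons).** *There are constants $\theta_0,p_0>0$ such that every index satisfies*
$$\|\varphi_\alpha\|_*\le\frac{w_{\theta_0}(\alpha)}{h(\alpha)},\qquad 
w_{\theta_0+1}(\alpha)\le h(\alpha)\,w_{\theta_0}(\alpha),\qquad 
1\le h(\alpha)\,w_{\theta_0}(\alpha),\tag{1}$$
*and at most $H^{p_0}$ indices have height at most $H$.*

*Proof.* See Appendix A.2. ∎

Put $k_0=(3e^{\theta_0+1})^D$, and call $\alpha$ *admissible* if $|k_j|\le k_0$ for all $j\in\partial A$. Wherever an admissible neuron oscillates rapidly, all neighboring coordinates are confined to small windows, so the diffusion coefficient is almost constant there. The extra factor over $\partial A$ in $w_\theta$ pays for adding these windows when a frequency becomes large.

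**Proposition 2.6 (Action of the generator).** *There are constants $v,C_0\ge1$ with the following properties for every integer $M\ge2$.*

*(i) Let $\alpha=(A,z,k)$ be admissible and $t\in[0,T]$. At cost $C|A|^2M^{2D+1}$ one can compute a number $\mu_\alpha\in[0,C_0h(\alpha)^2]$ and at most $C|A|M^{D+1}$ coefficients $\Gamma_{\beta\alpha}$, all depending on $t$, such that*
$$L_t\varphi_\alpha=-\mu_\alpha\varphi_\alpha+\sum_\beta\Gamma_{\beta\alpha}\varphi_\beta+r_\alpha,\qquad\|r_\alpha\|_*\le CM^{-2D}h(\alpha)^2w_{\theta_0}(\alpha),\tag{2}$$
$$\sum_\beta|\Gamma_{\beta\alpha}|\,w_\theta(\beta)\le(\mu_\alpha+v|A|)\,w_\theta(\alpha)\qquad\text{for all }\theta\in[\theta_0,\theta_0+1].\tag{3}$$
*Each $\beta$ that occurs is admissible and has at most $|A|+2D^2$ vertices.*

*(ii) At cost $CM^{2D+1}$ one can compute a vector $U^g$, supported on at most $CM^{D+1}$ admissible indices with at most $2D^2$ vertices each, such that*
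$$g=\sum_\beta U^g_\beta\varphi_\beta+r_g,\qquad\|U^g\|_{\theta_0+1}\le C_0,\qquad\|r_g\|_*\le CM^{-2D}.$$

*Proof.* See Appendix A.3. ∎

By (3), the damping $\mu_\alpha$ absorbs everything that grows with the frequency. The remaining growth rate $v|A|$ can be compensated by lowering $\theta$ at speed $v$, but only for a time $1/v$. We therefore work in stages and restore $\theta$ after each one. This is affordable if the truncation threshold is squared from one stage to the next.

---

**Algorithm 1.** *Input:* $\delta\in(0,\frac12]$.

1. Split $[0,T]$ into $n_0=\lceil vT\rceil$ stages of equal length, numbered backwards from $T$. Set
$$H_1=C_0/\delta,\qquad H_{\nu+1}=H_\nu^2,\qquad H=H_{n_0},\qquad M=\lceil H^3\rceil .$$
2. Let $\Delta t$ be the largest number not exceeding $\delta H^{-9}/C_0$ that divides the stage length, and put $t_n=T-n\Delta t$. Let $\Pi_\nu$ erase all coefficients of height greater than $H_\nu$.
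3. Set $U^0=\Pi_1U^g$ and $R^0=U^g-U^0$.
4. For a step from $t_n$ to $t_{n+1}$ in stage $\nu$, take $\mu$ and $\Gamma$ at time $t_n$ and set
$$\bar U_\beta=(1-\mu_\beta\Delta t)U^n_\beta+\Delta t\sum_\alpha\Gamma_{\beta\alpha}U^n_\alpha,\qquad U^{n+1}=\Pi_\nu\bar U,\qquad R^{n+1}=\bar U-U^{n+1}.$$

*Output:* $u=\operatorname{Re}\Phi$, where $\Phi(x,t)=\sum_\alpha U_\alpha(t)\varphi_\alpha(x)$ and $U(t)$ interpolates the values $U(t_n)=U^n$ linearly.

---

**Proposition 2.7 (Stability for every horizon).** *In Algorithm 1 we have $\|U^n\|_{\theta_0}\le\delta H$ for all $n$, and*
$$\sum_n\sum_\beta|R^n_\beta|\,\frac{w_{\theta_0}(\beta)}{h(\beta)}\le(n_0+1)\delta .$$

*Proof.* Each $U^n$ is supported on admissible indices of height at most $H$. For these, $\mu_\alpha\Delta t\le1$. Hence (3) gives, for $\theta\in[\theta_0,\theta_0+1]$,
$$\|U^{n+1}\|_\theta+\|R^{n+1}\|_\theta=\|\bar U\|_\theta\le\sum_\alpha|U^n_\alpha|\,(1+v|A|\Delta t)\,w_\theta(\alpha)\le\|U^n\|_{\theta+v\Delta t}.\tag{4}$$

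We claim that stage $\nu$ starts from a vector with $\|\cdot\|_{\theta_0+1}\le\delta H_\nu$. For $\nu=1$ this is Proposition 2.6(ii).

Suppose it holds for $\nu$. Apply (4), lowering $\theta$ from $\theta_0+1$ by $v\Delta t$ at each step. The stage has length at most $1/v$, so $\theta$ stays at least $\theta_0$. By telescoping, every vector $U^n$ of the stage satisfies $\|U^n\|_{\theta_0}\le\delta H_\nu$. The norms $\|R^n\|_{\theta_0}$ of the parts removed during the stage also sum to at most $\delta H_\nu$.

The last vector of the stage has heights at most $H_\nu$. By (1), its norm $\|\cdot\|_{\theta_0+1}$ is at most $\delta H_\nu^2=\delta H_{\nu+1}$. This proves the claim.

Indices removed in stage $\nu$ have height greater than $H_\nu$, so the stage contributes at most $\delta$ to the stated sum. The term $R^0$ contributes at most $C_0/H_1=\delta$. ∎

### 2.3. Further Computational Adjustments

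The coefficients of $u$ may have a very large $\ell^1$ norm, but Lemma 2.2 involves only the residual. By (2) and step 4 of the algorithm, for $t\in(t_{n+1},t_n)$,
$$(\partial_t+L)\Phi=\sum_\beta\frac{R^{n+1}_\beta}{\Delta t}\varphi_\beta+\sum_\alpha U^n_\alpha r_\alpha+\sum_\alpha\big(U_\alpha(t)L_t\varphi_\alpha-U^n_\alpha L_{t_n}\varphi_\alpha\big),\tag{5}$$
where $r_\alpha$ is taken at time $t_n$. At the terminal time,
$$g-\Phi(\cdot,T)=\sum_\beta R^0_\beta\varphi_\beta+r_g.\tag{6}$$
The sampler in Theorem 2.4 picks a single summand from (5) or (6). Theorem 2.1 then follows by three further steps: multilevel simulation, restriction to the $\varepsilon^{-o(1)}$ coordinates that influence the answer, and removal of the bias.

*Remark 2.8 (Sums of local terms).* If $g$ is an average of $n$ terms, each depending on one neighborhood and obeying the bounds of Assumption 1, then linearity gives the cost $Cn\varepsilon^{-2+c}$.

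## 3. Examples

### 3.1. Coupled Oscillators

On any graph of bounded degree, let
$$b_i(x)=\beta_i+\sum_{j\in N(i)}\gamma_{ij}\sin(x_j-x_i),\qquad\sigma(x)=\operatorname{diag}\Big(2+\cos\sum_{j\in N(i)}x_j\Big)_{i=1}^d,$$
and $g(x)=\cos x_1$. Assumption 1 holds for all uniformly bounded $\beta_i$ and $\gamma_{ij}$. The couplings need not be small, symmetric or of one sign.

### 3.2. Hamilton–Jacobi–Bellman Equation

Consider $(\partial_t+L)\widetilde V=\frac12\|\sigma^\top\nabla_x\widetilde V\|^2$ with terminal condition $\widetilde g$, where $(b,\sigma,\widetilde g)$ satisfies Assumption 1. The function $V=e^{-\widetilde V}$ solves the linear equation with $g=e^{-\widetilde g}$, which satisfies the assumption with a larger bound on the derivatives. It takes values in $[e^{-B},e^B]$. Clip $\widehat V$ to this interval and take the negative logarithm. This estimates $\widetilde V(x,t)$ with root mean squared error $e^B\varepsilon$ at cost $C\varepsilon^{-2+c}$.

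### 3.3. Heat Equation Without Sparsity

Let $\mathcal G_d$ be the set of $g\in C^\infty(\mathbb R^d,\mathbb R)$ whose partial derivatives of all orders, including order zero, are bounded by one.

**Proposition 3.1 (Smoothness cannot replace sparsity).** *Let $b=0$, $\sigma=\mathrm{Id}$ and $T>0$. For sufficiently large $n$, put $d=n^2$ and $\varepsilon=2^{-n/2}/(240n)$. Suppose a randomized algorithm uses adaptively chosen point values of $g$ and estimates $V(0,0)$ with root mean squared error at most $\varepsilon$ for every $g\in\mathcal G_d$. Then, for some $g\in\mathcal G_d$, its expected number of evaluations is at least*
$$\frac{2^n}{20}=\frac{\varepsilon^{-2}}{20\cdot240^2\,d}.$$

*Proof.* See Appendix A.6. ∎

Since $\varepsilon^{-1}$ grows faster than every power of $d$ here, no bound $Cd^q\varepsilon^{-2+c}$ with $c>0$ holds on these classes. This covers every method that learns a control variate from values of $g$.

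## 4. Conclusion

For sparse, uniformly parabolic equations with bounded, sufficiently smooth data, the robust control variate lowers the exponent of the total cost by an amount that does not depend on the dimension. The approximate solution may be polynomially large, as long as its residual can be sampled cheaply.

Several questions remain. We do not know the best exponent, or whether the gain must tend to zero as $T$ grows. Our network is built by an explicit iteration, and we make no claim about networks trained by gradient descent. Unbounded drifts, degenerate noise and nonsmooth payoffs are not covered. In particular, the three numerical test problems of Richter and Berner (2022) lie outside Assumption 1.

## A. Proofs

The constants are fixed in the order $\rho$, $\theta_0$, $k_0$, $v$.

### A.1. Local Fourier Expansions and the Choice of $\rho$

Let $f$ be a $C^{6D}$ function of $y_F$, where $|F|\le D$, and let $\zeta\in\mathbb Z^F$. Write $\|f\|_\zeta$ for the maximum modulus of its partial derivatives of orders $0,\dots,6D$ on $\zeta+[-2,2]^F$.

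The function $\widetilde\chi=\chi(\cdot+1)+\chi+\chi(\cdot-1)$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\widehat f(l)$, $l\in\mathbb Z^F$, be the Fourier coefficients of the $2\pi$-periodization of $f\prod_{j\in F}\widetilde\chi(y_j-\zeta_j)$. Then
$$f(y)=\sum_l\widehat f(l)e^{\mathrm il\cdot y}\qquad\text{on }\zeta+[-1,1]^F.\tag{7}$$
Integrating by parts $6D$ times in a coordinate where $|l_j|$ is largest gives $|\widehat f(l)|\le C\|f\|_\zeta(1+|l|_\infty)^{-6D}$.

For $|l|_\infty\le M$, let $\widetilde f(l)$ be the discrete Fourier coefficient of the same periodic function on the grid with $2M+1$ points per direction. Put $\widetilde f(l)=0$ otherwise. These numbers can be computed from point values at cost $CM^{2D}$. Within the box $|l|_\infty\le M$, the number $\widetilde f(l)$ is the sum of $\widehat f(l')$ over $l'\equiv l \pmod{2M+1}$, and each such $l'$ satisfies $|l'_j|\ge|l_j|$ for all $j$.

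Let $\Lambda(l)=\prod_j\langle l_j\rangle^3\le(1+|l|_\infty)^{3D}$. At most $Cn^{D-1}$ vectors have $|l|_\infty=n\ge1$. Therefore
$$\sum_l|\widehat f(l)|\Lambda(l)\le C_D\|f\|_\zeta,\qquad\sum_l|\widetilde f(l)|\Lambda(l)\le C_D\|f\|_\zeta,\tag{8}$$
$$\sum_l|\widehat f(l)-\widetilde f(l)|\Lambda(l)\le C_DM^{-2D}\|f\|_\zeta,\tag{9}$$
where $C_D$ depends only on $D$.

By symmetry, $a_{ij}$ depends only on $t$ and the coordinates in $N(i)\cap N(j)$. For $\rho\le1$, the function $f(y)=a_{ij}(\rho y,t)-a_{ij}(\rho\zeta,t)$ satisfies $\|f\|_\zeta\le C'\rho$, where $C'$ depends only on $(D,B)$. We fix
$$\rho=\min\{1,\ \lambda/(2DC_DC')\}.\tag{10}$$

### A.2. Proofs of Lemmas 2.3 and 2.5

*Proof of Lemma 2.3.* Fix signs $\varsigma\in\{\pm1\}^A$. The process $\varsigma\cdot(X_s)_A$ starts at a value at most $|A|$ and has drift at most $B|A|$. Its quadratic variation grows at rate at most $D^2B^2|A|$, because each row of $a$ has at most $D$ nonzero entries, each bounded by $DB^2$. The exponential martingale gives
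$$\mathbb E\big[e^{\kappa\varsigma\cdot(X_s)_A}\big]\le(Q(\kappa)/2)^{|A|}.$$
Summing over $\varsigma$ shows $X_s\in\mathcal Y$. The argument uses only bounds on the coefficients, so it also applies to the Euler-Maruyama scheme.

The first inequality of the lemma is immediate. For the second, note that $Y_r=Y'+r(Y-Y')\in\mathcal Y$ for $r\in[0,1]$, by convexity. Now apply Minkowski's and Hölder's inequalities to
$$\psi(Y)-\psi(Y')=\int_0^1\nabla\psi(Y_r)\cdot(Y-Y')\,\mathrm dr.\qquad∎$$

*Proof of Lemma 2.5.* We have
$$|\varphi_\alpha|+\|\nabla\varphi_\alpha\|\le1+\rho^{-1}\sum_{j\in A}\big(\|\chi'\|_\infty+|k_j|\big)\le C^{|A|}\prod_{j\in A}\langle k_j\rangle .$$
The left-hand side vanishes unless $|x_A|_1/\rho\ge|z|_1-|A|$. For $Y\in\mathcal Y$, Markov's inequality bounds the probability of this event by $(e^8Q(8/\rho))^{|A|}e^{-8|z|_1}$. Hence
$$\|\varphi_\alpha\|_*\le C^{|A|}e^{-2|z|_1}\prod_{j\in A}\langle k_j\rangle$$
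with some $C\ge1$. This gives the first inequality in (1) with $\theta_0=1+\log C$. The other two follow from $e^{|A|}\le h(\alpha)$ and $e^{|z|_1}\le h(\alpha)$.

A connected set of $n$ vertices containing $1$ is the trace of a walk from $1$ with $2(n-1)$ steps. There are thus at most $D^{2n}$ such sets. Choose $e^{p_0}=18D^2$. Then $\sum_{z\in\mathbb Z}e^{-p_0|z|}\le3$ and $\sum_{k\in\mathbb Z}\langle k\rangle^{-p_0}\le3$, so
$$\sum_\alpha h(\alpha)^{-p_0}\le\sum_{n\ge1}(9D^2e^{-p_0})^n=1 .$$
The bound on the number of indices follows. ∎

### A.3. Proof of Proposition 2.6

Let $\theta\in[\theta_0,\theta_0+1]$. The *weight* of an expansion $\sum_\beta U_\beta\varphi_\beta$ means $\sum_\beta|U_\beta|w_\theta(\beta)$. Merging repeated indices can only decrease it. The expansions below do not depend on $\theta$. They are locally finite in the window positions and converge locally uniformly together with their gradients, so the triangle inequality for $\|\cdot\|_*$ applies to them.

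If $A\subset A'$, then $\partial A'\cap A\subset\partial A$. Together with $\langle k_j+l_j\rangle\le\langle k_j\rangle\langle l_j\rangle$, this gives
$$w_\theta(A',z',k+l)\le e^{\theta|A'\setminus A|}\,e^{|z|_1-|z'|_1}\,\Lambda(l)\,w_\theta(A,z,k).\tag{11}$$

**Step 1: restoring admissibility.** Let $\beta=(A,z,k)$ be any index. Put
$$A^+=\{j\in\partial A:|k_j|>k_0\},\qquad A'=A\cup\bigcup_{j\in A^+}N(j).$$
Inserting the partition of unity in the new coordinates gives $\varphi_\beta=\sum_{z'}\varphi_{(A',z',k)}$, where $z'$ runs over all extensions of $z$ to $A'$. All these indices are admissible.

There are at most $D|A^+|$ new coordinates, and each multiplies the weight by $e^\theta\sum_{n\in\mathbb Z}e^{-|n|}\le3e^\theta$. Each $j\in A^+$ leaves the boundary, which divides the weight by $\langle k_j\rangle>k_0$. By the choice of $k_0$, this *completion* does not increase the weight.

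**Step 2: splitting the generator.** Let $\alpha=(A,z,k)$ be admissible and write $\omega=\omega_\alpha$. With derivatives taken in $y$,
$$\rho^2e^{-\mathrm ik\cdot y}L_t\varphi_\alpha=\sum_{i\in A}\sum_{j\in A\cap N(i)}a_{ij}\Big(-\tfrac12k_ik_j\,\omega+\mathrm ik_i\,\partial_j\omega+\tfrac12\partial_i\partial_j\omega\Big)+\rho\sum_{i\in A}b_i\big(\mathrm ik_i\,\omega+\partial_i\omega\big).$$
Set $\mu_\alpha=k\cdot a(\rho z,t)k/(2\rho^2)$. Then
$$\frac{\lambda\|k\|^2}{2\rho^2}\le\mu_\alpha\le C\|k\|^2\le Ch(\alpha)^2 .$$
Passing to $\rho^2(L_t+\mu_\alpha)\varphi_\alpha$ replaces $a_{ij}$ by $f_{ij}(y)=a_{ij}(\rho y,t)-a_{ij}(\rho z,t)$ in the terms containing $k_ik_j$.

**Step 3: interior second-order terms.** Consider a term $-\frac12k_ik_jf_{ij}\varphi_\alpha$ with $i\notin\partial A$ or $j\notin\partial A$. Then $F=N(i)\cap N(j)\subset A$, and (7) with $\zeta=z_F$ gives
$$f_{ij}\varphi_\alpha=\sum_l\widehat f_{ij}(l)\,\varphi_{(A,z,k+l)}.$$
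By (8), (10) and (11), these terms have total weight at most
$$\tfrac12C_DC'\rho\sum_{i\in A}\sum_{j\in N(i)}|k_ik_j|\;w_\theta(\alpha)\le\tfrac12C_DC'\rho D\|k\|^2w_\theta(\alpha)\le\tfrac\lambda4\|k\|^2w_\theta(\alpha).$$
No vertex is added in this step. This is why $\rho$ could be chosen before $\theta_0$.

**Step 4: all other terms.** At most $3D+2$ terms remain for each $i\in A$. Each has the form
$$s\,f(y_{N(i)})\,e^{\mathrm ik\cdot y}\prod_{j\in A\setminus N(i)}\chi(y_j-z_j).$$
The scalar satisfies $|s|\le k_0^2+|k_i|$, because a factor $k_ik_j$ now occurs only with $i,j\in\partial A$. The function $f$ is one of $f_{ij}$, $a_{ij}$ or $\rho b_i$, multiplied by a derivative of order at most two of $\prod_{j\in A\cap N(i)}\chi(y_j-z_j)$. Thus $\|f\|_\zeta\le C$ for every $\zeta$.

Multiply the term by $1=\sum_{\zeta\in\mathbb Z^{N(i)}}\prod_{j\in N(i)}\chi(y_j-\zeta_j)$. Only those $\zeta$ with $|\zeta_j-z_j|\le1$ for all $j\in A\cap N(i)$ contribute, and we keep only these. Applying (7) to each yields neurons with indices $(A\cup N(i),z',k+l)$, where $z'$ equals $\zeta$ on $N(i)$ and $z$ elsewhere. We have
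$$\sum_\zeta e^{|z|_1-|z'|_1}\le(3e)^D.$$
By (8) and (11), the term has weight at most $C|s|w_\theta(\alpha)$. The total weight from this step is therefore at most
$$C\sum_{i\in A}(1+|k_i|)\,w_\theta(\alpha)\le\Big(\tfrac\lambda4\|k\|^2+\rho^2v|A|\Big)w_\theta(\alpha),$$
for a sufficiently large constant $v\ge1$.

Now add the expansions from Steps 3 and 4, divide by $\rho^2$, and complete all neurons as in Step 1. This expands $(L_t+\mu_\alpha)\varphi_\alpha$ exactly into admissible neurons, with weight at most $(\mu_\alpha+v|A|)w_\theta(\alpha)$.

In a term belonging to $i$, only frequencies in $N(i)$ have changed. Since $\alpha$ is admissible, the completion has $A^+\subset N(i)$. So at most $D+D^2\le2D^2$ vertices are added in total.

**Step 5: making the expansion finite.** Replace each $\widehat f$ by $\widetilde f$. By (8), the bound on the weight is unchanged. By (9), the difference of the two expansions has weight at most $M^{-2D}(\mu_\alpha+v|A|)w_\theta(\alpha)$.

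Next, delete every neuron $\beta$ that has a window position $|z'_j|>2D\log M$ at some $j\notin A$. Such a neuron has $h(\beta)\ge M^{2D}$, and hence $\|\varphi_\beta\|_*\le M^{-2D}w_{\theta_0}(\beta)$.

The remaining coefficients define $\Gamma_{\beta\alpha}$ and satisfy (3). By (1), the two modifications leave a remainder with
$$\|r_\alpha\|_*\le2M^{-2D}(\mu_\alpha+v|A|)\,w_{\theta_0}(\alpha),$$
which proves (2).

There are at most $C|A|$ original terms. Each produces at most $C(1+\log M)^{2D^2}$ window positions and $(2M+1)^D$ frequencies. This gives the bound on the number of coefficients. Each window position needs at most one discrete Fourier transform, and writing down an index costs $C|A|$. This gives the bound on the cost and completes part (i).

For (ii), multiply $g$ by the partition of unity in the coordinates $N(1)$ and apply (7). By (8), the resulting expansion has weight at most $(3e^\theta)^DC_DB$. Complete it as in Step 1, and make it finite as in Step 5, treating all vertices as new. Finally, choose $C_0\ge1$ large enough for both parts. ∎

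### A.4. Proof of Theorem 2.4

Run Algorithm 1. Regard the real part of each summand in (5) or (6) as a *piece* $\psi_i(x,s)$ with a time set $I_i$. For (5), we have $I_i=(t_{n+1},t_n)$ and $|I_i|=\Delta t$. For (6), we have $I_i=\{T\}$ and put $|I_i|=1$.

We assign to each piece a computable number
$$q_i\ge|I_i|\sup_{s\in I_i}\|\psi_i(\cdot,s)\|_*$$
and a bound $m_i\ge1$ on the cost of one evaluation. All neurons involved have at most $\log H+2D^2\le C\log(1/\delta)$ vertices. There are three kinds of pieces.

*Removed neurons.* Take $q_i=|R^n_\beta|w_{\theta_0}(\beta)/h(\beta)$ and $m_i=C\log(1/\delta)$. By Proposition 2.7, these $q_i$ sum to at most $C\delta$.

*Remainders.* For $U^n_\alpha r_\alpha$, take $q_i=C\Delta t\,M^{-2D}H^2|U^n_\alpha|w_{\theta_0}(\alpha)$. For $r_g$, take $q_i=CM^{-2D}$. By Proposition 2.7 and $\delta H\ge1$, these numbers sum to at most $C\delta H^3M^{-2D}$.

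A remainder is evaluated from its defining identity in Proposition 2.6, using the stored coefficients. This costs $m_i=CM^{D+1}\log^2(1/\delta)$. Since $D\ge2$ and $M\ge H^3$, these pieces contribute at most $C\delta\log^2(1/\delta)$ to $\sum_i q_im_i$.

*Interpolation errors.* Let $h(\alpha)\le H$. The partial derivatives of $\varphi_\alpha$ up to order three are bounded by $CH^3$. The function $L_t\varphi_\alpha$ has at most $C|A|$ terms and depends on at most $D|A|$ coordinates. Consequently
$$\|L_t\varphi_\alpha\|_*\le CH^5,\qquad\|(L_t-L_{t'})\varphi_\alpha\|_*\le CH^5|t-t'|.$$
We may thus take
$$q_i=C\Delta t\,H^5\big(|U^{n+1}_\alpha-U^n_\alpha|+\Delta t\,|U^n_\alpha|\big),\qquad m_i=C\log^2(1/\delta).$$
The thresholds increase from stage to stage, so $U^{n+1}-U^n=\Pi_\nu(\bar U-U^n)$. By (3) and Proposition 2.7, it follows that $\|U^{n+1}-U^n\|_{\theta_0}\le C\Delta t\,H^3$. The last inequality in (1) now gives
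$$\sum_\alpha|U^n_\alpha|\le H^2,\qquad\sum_\alpha|U^{n+1}_\alpha-U^n_\alpha|\le C\Delta t\,H^4 .$$
Summed over all steps, these $q_i$ amount to at most $C\Delta t\,H^9\le C\delta$.

Altogether, $\sum_iq_im_i\le C\delta\log^2(1/\delta)$. Choosing $\delta$ as a sufficiently small constant multiple of $\eta^2$ gives
$$\sum_iq_i\le\sum_iq_im_i\le\eta.\tag{12}$$

By Lemma 2.5, each $U^n$ has at most $H^{p_0}$ nonzero entries. The number of steps and the parameter $M$ are polynomial in
$$H=(C_0/\delta)^{2^{n_0-1}}.$$
Repeated indices are merged by sorting. Hence all pieces, and the partial sums of the $q_i$, can be computed and stored at cost $C\eta^{-p}$ for a constant $p\ge1$.

The sampler chooses piece $i$ with probability $q_i/\eta$, by binary search. It draws $\vartheta$ uniformly from $I_i$ and returns
$$\Psi=\frac{\eta|I_i|}{q_i}\,\psi_i(\cdot,\vartheta).$$
With the remaining probability it returns $(\Psi,\vartheta)=(0,T)$. Pieces with $q_i=0$ vanish identically and are omitted.

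Property 1 follows from (5), (6) and Lemma 2.2. Property 2 holds by the choice of $q_i$. Property 3 follows from (12).

Finally, let $\xi$ take values in $[-1,1]^d$. Jensen's inequality and Lemma 2.3 give
$$\mathbb E[(\Delta_u-S_u)^2]\le\mathbb E\big[\mathbb 1_{\{\vartheta\ge\tau\}}\Psi(X_\vartheta)^2\big]\le\eta^2.$$
For deterministic $(\xi,\tau)$ we have $V(\xi,\tau)-u(\xi,\tau)=\mathbb E[\Delta_u-S_u]$, so the uniform bound follows. ∎

### A.5. Proof of Theorem 2.1

Assumption 1 is invariant under translations, so we may take $x=0$. We may also assume that $t<T$ and that $\varepsilon$ is below a small constant.

**Step 1: multilevel simulation.** Let $X^\ell$ be the continuously interpolated Euler-Maruyama scheme with $2^\ell$ equal steps on $[t,T]$. By sparsity, $b$ and $\sigma$ are $C$-Lipschitz in $x$ for the Euclidean and Frobenius norms. They are bounded by $C\sqrt d$ and are $C\sqrt d$-Lipschitz in time.

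The Burkholder-Davis-Gundy inequality for vector-valued martingales has a dimension-free constant. It shows that an increment of $X^\ell$ within one step has fourth moment at most $Cd^24^{-\ell}$, and then that
$$\mathbb E\|X^\ell_s-X_s\|^4\le C\int_t^s\Big(\mathbb E\|X^\ell_r-X_r\|^4+d^24^{-\ell}\Big)\mathrm dr .$$
Gronwall's lemma gives $\|X^\ell_s-X_s\|_{L^4}^2\le Cd\,2^{-\ell}$.

Apply Theorem 2.4 with $\eta=\varepsilon^{2/(p+2)}\ge\varepsilon$. Put $P_\ell=\mathbb 1_{\{\vartheta\ge t\}}\Psi(X^\ell_\vartheta)$ and $P_{-1}=0$, using the same $(\Psi,\vartheta,W)$ at consecutive levels. Conditioning on $(\Psi,\vartheta)$ and applying Lemma 2.3 gives a constant $C_1\ge1$ with
$$\mathbb E[(P_\ell-P_{\ell-1})^2]\le C_1\eta^2d\,2^{-\ell},\qquad\big(u(0,t)+\mathbb E[P_\ell]-V(0,t)\big)^2\le C_1\eta^2d\,2^{-\ell}.$$

Set
$$G=2C_1\eta^2d\,\varepsilon^{-2},\qquad\ell_*=\lceil\log_2G\rceil,\qquad K_\ell=\lceil(\ell_*+1)G\,2^{-\ell}\rceil .$$
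For each $0\le\ell\le\ell_*$, average $K_\ell$ independent copies of $P_\ell-P_{\ell-1}$, independently across levels. Add these averages to $u(0,t)$. The variance and the squared bias of the result are each at most $\varepsilon^2/2$.

At most $Dd$ Brownian coordinates enter the SDE, and they are needed only at the grid times and at $\vartheta$. One sample at level $\ell$ therefore has expected cost at most $C(d2^\ell+\log(1/\eta))$. The total expected cost is at most
$$C\eta^{-p}+Cd^2\eta^2\varepsilon^{-2}\log^3(d/\varepsilon)\le Cd^2\,\varepsilon^{-2+4/(p+2)}\log^3(d/\varepsilon).\tag{13}$$

**Step 2: removing the dimension.** Let $\mathcal B_n$ be the ball of radius $n$ around vertex $1$, so that $|\mathcal B_n|\le D^n$. Fix $n_1\ge1$. Define a smaller system $X'$ by keeping the equations with $i\in\mathcal B_{n_1}$ and setting all other coordinates to zero. Drive it by the same Brownian motion.

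As a system on $\mathcal B_{n_1}$, it satisfies Assumption 1 with the same parameters. Indeed, its diffusion matrix is a principal submatrix of $a$. Let $V'$ be the corresponding solution.

Put $e_n(s)=\max_{i\in\mathcal B_n}\mathbb E|(X_s)_i-(X'_s)_i|^2$. Bounded coefficients give $e_{n_1+1}\le C$. Sparsity and the Itô isometry give
$$e_n(s)\le C\int_t^se_{n+1}(r)\,\mathrm dr\qquad\text{for }1\le n\le n_1.$$
Iterating this inequality yields
$$|V(0,t)-V'(0,t)|^2\le Ce_1(T)\le C^{n_1+1}/n_1!\,.$$
The right-hand side is at most $\varepsilon^2$ for some $n_1\le C\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The smaller system then has dimension at most $D^{n_1}=\varepsilon^{-o(1)}$, uniformly in $d$.

Apply (13) to this system and replace $\varepsilon$ by $\varepsilon/2$. We obtain root mean squared error $\varepsilon$ at expected cost $C\varepsilon^{-2+c}$, where $c=2/(p+2)$.

**Step 3: removing the bias.** For $n\ge0$, let $Z_n$ and $Z_n'$ be mutually independent runs of this estimator with accuracy $\varepsilon2^{-n}$. Independently, draw an integer $\mathcal N\ge1$ with probabilities $\pi_n$ proportional to $2^{-(2-c/2)n}$. Return
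$$\widehat V=Z_0+\frac{Z_{\mathcal N}-Z'_{\mathcal N-1}}{\pi_{\mathcal N}} .$$
Only the three runs that appear here are executed. The expectation telescopes to $\lim_n\mathbb E[Z_n]=V(0,t)$, and
$$\mathbb V[\widehat V]\le\varepsilon^2+\sum_{n\ge1}\frac{9\varepsilon^24^{-n}}{\pi_n}\le C\varepsilon^2 .$$
The expected cost is at most
$$C\varepsilon^{-2+c}\Big(1+\sum_{n\ge1}\pi_n2^{(2-c)n}\Big)\le C\varepsilon^{-2+c}.$$
Rescaling $\varepsilon$ by a constant completes the proof. ∎

### A.6. Proof of Proposition 3.1

We encode trace estimation (cf. Meyer et al., 2021) in trigonometric polynomials of degree one in each variable, a class used for deterministic lower bounds by Hinrichs et al. (2021).

Split the coordinates into $n$ blocks of size $n$, and let $y_i$ be the sum over block $i$. At $x=W_T$, the $y_i$ are independent centered normal variables with $\mathbb E[\cos y_i]=\varrho:=e^{-nT/2}$. Define
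$$f(y)=\bigotimes_{i=1}^n\Big(\sqrt{\tfrac2{1+\varrho}}\cos\tfrac{y_i}2,\ \sqrt{\tfrac2{1-\varrho}}\sin\tfrac{y_i}2\Big)\in\mathbb R^{2^n}.$$
Then $\mathbb E[ff^\top]=\mathrm{Id}$ at $x=W_T$. For large $n$, we also have $\|f\|^2\le2^n(1-\varrho)^{-n}\le2^{n+1}$ everywhere.

Let $G$ be a $2^n\times2^n$ matrix with independent standard normal entries, and set
$$F(y)=f(y)^\top Gf(y),\qquad g=\frac{F}{n2^{n+2}},\qquad\text{so that}\qquad V(0,0)=\frac{\operatorname{Tr}G}{n2^{n+2}} .$$

The function $F$ is a trigonometric polynomial of degree at most one in each $y_i$. By Bernstein's inequality, all its partial derivatives in $y$, and hence in $x$, are bounded by $\|F\|_\infty$. Every point of the torus lies within $\ell^1$-distance $\frac12$ of the grid with $7n$ points per direction. Thus $\|F\|_\infty$ is at most twice the maximum of $|F|$ on this grid.

Each $F(y)$ is centered normal with standard deviation at most $2^{n+1}$. A union bound gives, for large $n$,
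$$\mathbb P(g\notin\mathcal G_d)\le2(7n)^ne^{-n^2/2}\le0.1 .$$

Fix the internal randomness of the algorithm, and allow it at most $2^{n-1}$ evaluations. Each evaluation reveals the Frobenius product of $G$ with a matrix $f(y)f(y)^\top$. By successive Gaussian conditioning, $G$ is conditionally Gaussian given these observations. Its conditional covariance is the orthogonal projection onto the complement of the queried matrices.

Let $P$ project onto the orthogonal complement of the queried vectors $f(y)$. The matrix $P$ is orthogonal to every queried matrix. The conditional variance of $\operatorname{Tr}G$ is therefore at least
$$\frac{(\operatorname{Tr}P)^2}{\operatorname{Tr}P^2}=\operatorname{rank}P\ge2^{n-1}.$$
So $V(0,0)$ is conditionally normal with standard deviation at least $2^{-n/2}/(6n)=40\varepsilon$. The probability that the algorithm stops within $2^{n-1}$ evaluations with error at most $4\varepsilon$ is then at most $8/(40\sqrt{2\pi})<0.1$.

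Suppose its expected number of evaluations were below $2^n/20$ for every $g\in\mathcal G_d$. Applying Markov's inequality to this number and to the squared error would make the same probability at least $0.9-0.1-\frac1{16}>0.7$. This is a contradiction. ∎
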